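# A Short Convergence Proof for a Conjugate Gradient Projection Method for Convex Constrained Monotone Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Jian, and Jiang proved that every infinite sequence generated by their conjugate gradient projection method converges to a solution, provided that the mapping is monotone and Lipschitz continuous on $\mathbb R^n$ and has a zero in the closed convex constraint set. We give a short, self-contained proof, which needs only continuity in place of Lipschitz continuity. The usual proofs examine the line search twice: once to show that it ends, and again, through the last rejected step, to show that it does not stall. Here one strict inequality serves both purposes.

## 1. Introduction

Monotone equations with convex constraints arise in complementarity problems and in sparse signal recovery. They have the form

$$F(x)=0,\qquad x\in\mathscr C, \tag{1}$$

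where $\mathscr C\subseteq\mathbb R^n$ is nonempty, closed, and convex, and $F:\mathbb R^n\to\mathbb R^n$ satisfies

$$(F(x)-F(y))^T(x-y)\ge 0\qquad\text{for all }x,y\in\mathbb R^n. \tag{2}$$

We write $\mathcal S$ for the solution set of (1), $\|\cdot\|$ for the Euclidean norm, $P_{\mathscr C}$ for the projection onto $\mathscr C$, and $F_k$ for $F(x_k)$.

Many derivative-free methods for (1) descend from the hyperplane projection method of Solodov and Svaiter [2] and its constrained version by Wang, Wang, and Xu [3]. One of them is the conjugate gradient projection method (CGPM) of Liu, Jian, and Jiang [1]. Their main result [1, Theorem 1] assumes that $F$ is monotone and Lipschitz continuous and that $\mathcal S\ne\emptyset$. It states that an infinite sequence of iterates satisfies $\liminf_k\|F_k\|=0$ and converges to a point of $\mathcal S$.

Two arguments are in common use for such results, and both study the last step rejected by the line search. The first, used in [1], combines the rejection with the Lipschitz condition to bound the step size from below. The second shows that the step sizes would tend to zero if the theorem failed, and then passes to the limit in the rejected test. It appears in Mohammad [4], in Jin, Wang, and Deng [5], and recently in Hamiss, Alshahrani, and Syed [6]. General frameworks are treated by Gonçalves and Menezes [7] and by Ou and Li [8]. In particular, convergence without the Lipschitz condition is already known; see [5, Theorem 2.1].

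This paper contributes a simpler proof, with three savings:

(i) One inequality for the search direction replaces the sufficient descent estimate and the two trust region bounds.

(ii) No rejected step is analyzed. The inequality that makes the line search end is strict, so it persists near any cluster point that is not a solution.

(iii) One convergent subsequence identifies the limit directly, and $\|F_k\|\to0$ follows without a preliminary theorem on $\liminf_k\|F_k\|$.

The ingredients are classical. The distance estimate in Lemma 3, and its use to pass from a subsequence to the whole sequence, follow [2, 3]. Excluding a cluster point by showing uniform progress near it is the principle of Polak's algorithm models [9]. As we recall, Sun [10] uses a related uniformity of step sizes for projection equations with continuous mappings.

Section 2 recalls the method, and Section 3 contains the entire proof. Section 4 compares it with earlier proofs, and Section 5 concludes.

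## 2. The CGPM Algorithm

The method in this section is that of [1]. Its parameters are $\beta>0$, $\sigma,\rho\in(0,1)$, $\mu\ge1$, and $\nu>1/2$.

### 2.1. The Search Direction

Put $d_0=-F_0$ and, for $k\ge1$,

$$d_k=-F_k+\beta_k^{\mathrm{LJJ}}d_{k-1},\qquad
\beta_k^{\mathrm{LJJ}}=\frac{\|F_k\|^2-\max\left\{0,\frac{\|F_k\|}{\|F_{k-1}\|}F_k^TF_{k-1}\right\}}{\nu\left(\|F_k\|^2+\|d_{k-1}\|^2\right)}. \tag{3}$$

### 2.2. The Adaptive Line Search

Let $T=\{\beta\rho^i: i=0,1,2,\dots\}$ be the set of trial steps, and define

$$g(t,x,d)=-F(x+td)^Td-\sigma t\|d\|^2\,\frac{\|F(x+td)\|}{\max\{\|F(x+td)\|,\mu\}}.$$

The line search [1, (11)] is then

$$\alpha_k=\max\{t\in T:\ g(t,x_k,d_k)\ge0\}. \tag{4}$$

### 2.3. Algorithm

**Algorithm 1** ([1]).

- *Step 0.* Choose $x_0\in\mathscr C$ and a tolerance $\varepsilon\ge0$, and put $k=0$.
- *Step 1.* Stop if $\|F_k\|\le\varepsilon$.
- *Step 2.* Form $d_k$ as in Section 2.1.
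- *Step 3.* Find $\alpha_k$ from (4), and put $z_k=x_k+\alpha_kd_k$.
- *Step 4.* Put
$$x_{k+1}=P_{\mathscr C}[x_k-\xi_kF(z_k)],\qquad \xi_k=\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|^2}.$$
Increase $k$ by one and go back to Step 1.

As in [1], the convergence theorem concerns an infinite sequence generated by these formulas. For such a sequence $F_k\neq0$ and $F(z_k)\ne0$ for all $k$. Finite runs are discussed in Remark 1.

## 3. Convergence Property

The following hypotheses are implied by those of [1].

**Assumption H.**

(H1) $\mathcal S\neq\emptyset$, and $F$ is monotone on $\mathbb R^n$.

(H2) $F$ is continuous on $\mathbb R^n$.

By (H2), $g$ is continuous in $(t,x,d)$. Beyond elementary analysis, we use only the nonexpansiveness of the projection onto a nonempty closed convex set [11]:

$$\|P_{\mathscr C}[x]-P_{\mathscr C}[y]\|\le\|x-y\|\qquad\text{for all }x,y\in\mathbb R^n. \tag{5}$$

The first lemma is all that we need to know about the direction.

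**Lemma 1.** *The directions of Algorithm 1 satisfy $\|d_k+F_k\|\le\|F_k\|/(2\nu)$.*

*Proof.* For $k=0$ the left side is zero. For $k\ge1$, the numerator in (3) lies in $[0,\|F_k\|^2]$ by the Cauchy–Schwarz inequality. Since $2ab\le a^2+b^2$,

$$\|d_k+F_k\|\le\frac{\|F_k\|^2\|d_{k-1}\|}{\nu(\|F_k\|^2+\|d_{k-1}\|^2)}\le\frac{\|F_k\|}{2\nu}.\qquad\square$$

The second lemma is stated for an arbitrary pair $(x,d)$, so that it applies both to iterates and to their limits.

**Lemma 2.** *Assume (H2). If $\|d+F(x)\|<\|F(x)\|$, then $g(t,x,d)>0$ for some $t\in T$.*

*Proof.* Squaring the hypothesis gives $\|d\|^2+2F(x)^Td<0$, so $g(0,x,d)=-F(x)^Td>0$. The claim follows because $g$ is continuous and $\beta\rho^i\to0$. $\square$

Since $2\nu>1$, Lemmas 1 and 2 show that the step size (4) exists whenever $F_k\ne0$. The third lemma is the Solodov–Svaiter estimate, written for this line search.

**Lemma 3.** *Assume (H1). For every $x^*\in\mathcal S$, each completed iteration of Algorithm 1 satisfies*

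$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\delta_k^2,\qquad\text{where}\quad
\delta_k=\frac{\sigma\alpha_k^2\|d_k\|^2}{\max\{\|F(z_k)\|,\mu\}}. \tag{6}$$

*Proof.* Write $v=F(z_k)$. Multiplying $g(\alpha_k,x_k,d_k)\ge0$ by $\alpha_k/\|v\|$ gives $\xi_k\|v\|\ge\delta_k\ge0$. By (2) and $F(x^*)=0$ we have $v^T(z_k-x^*)\ge0$, so

$$v^T(x_k-x^*)\ge v^T(x_k-z_k)=\xi_k\|v\|^2.$$

Using (5) with $P_{\mathscr C}[x^*]=x^*$ and expanding the square, we obtain

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*-\xi_kv\|^2\le\|x_k-x^*\|^2-\xi_k^2\|v\|^2\le\|x_k-x^*\|^2-\delta_k^2.\qquad\square$$

**Theorem 1.** *Under Assumption H, every infinite sequence $\{x_k\}$ generated by Algorithm 1 converges to a solution of (1), and $\lim_{k\to\infty}\|F_k\|=0$.*

*Proof.* Fix $x^*\in\mathcal S$. By (6), $\|x_k-x^*\|^2$ is nonincreasing and hence convergent, so $\{x_k\}$ is bounded and $\delta_k\to0$. By Lemma 1 and (H2), $\{d_k\}$ is bounded too, and $0<\alpha_k\le\beta$. Choose an infinite index set $\mathcal K$ along which

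$$(x_k,d_k,\alpha_k)\to(\bar x,\bar d,\bar\alpha).$$

Suppose that $F(\bar x)\ne0$. Passing to the limit in Lemma 1 gives

$$\|\bar d+F(\bar x)\|\le\frac{\|F(\bar x)\|}{2\nu}<\|F(\bar x)\|.$$

Thus $\bar d\ne0$, and Lemma 2 provides $t\in T$ with $g(t,\bar x,\bar d)>0$. For all large $k\in\mathcal K$, continuity gives $g(t,x_k,d_k)>0$, and so $\alpha_k\ge t$ by (4). Hence $\bar\alpha>0$, and

$$\lim_{k\in\mathcal K}\delta_k=\frac{\sigma\bar\alpha^2\|\bar d\|^2}{\max\{\|F(\bar x+\bar\alpha\bar d)\|,\mu\}}>0,$$

contrary to $\delta_k\to0$.

Therefore $F(\bar x)=0$. The iterates lie in the closed set $\mathscr C$, so $\bar x\in\mathcal S$. By (6) with $x^*=\bar x$, the sequence $\|x_k-\bar x\|$ is nonincreasing, and it tends to zero along $\mathcal K$. Hence $x_k\to\bar x$, and $F_k\to F(\bar x)=0$. $\square$

Lipschitz mappings are continuous, so this proves both assertions of [1, Theorem 1] for the full range of parameters. The two remarks below are not needed for the proof.

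*Remark 1 (finite runs).* Under Assumption H, a run is finite only if it stops at Step 1 or reaches $F(z_k)=0$, where $\xi_k$ is undefined. The second event is tacitly excluded in [1], but it can occur. Take $F(u,w)=(u,0)$ on $\mathbb R^2$, with $\mathscr C=\{u=w\}$, $\beta=1$, $\varepsilon<1$, and $x_0=(1,1)$. Then $z_0=(0,1)$ is a zero of $F$ outside $\mathscr C$.

Replacing "$\ge$" by "$>$" in (4) removes this possibility, because $g(t,x,d)=0$ whenever $F(x+td)=0$. The proofs above apply unchanged, since the trial steps they produce satisfy the strict test. Under Assumption H, the modified method therefore either stops at Step 1 or converges to a solution. If $\varepsilon>0$, it always stops.

*Remark 2 (explicit step size).* If $F$ is $L$-Lipschitz, an explicit bound is still easy to obtain. Squaring $\|d_k+F_k\|\le\|F_k\|$ gives $-F_k^Td_k\ge\frac12\|d_k\|^2$. Hence

$$g(t,x_k,d_k)\ge\left(\tfrac12-(L+\sigma)t\right)\|d_k\|^2\qquad(t>0),$$

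and so $\alpha_k\ge\min\{\beta,\rho/(2(L+\sigma))\}$.

## 4. Comparison with Earlier Proofs

Table 1 compares Section 3 with one representative of each standard argument. The first is [1, Lemmas 2–4 and Theorem 1]. The second, which is the closest to ours, is [5, Lemma 4.2 and Theorem 4.1]; we leave out everything there that concerns Anderson acceleration. The proofs of [4, Theorem 3.7] and [6, Theorem 1] use the same limit of rejected tests as [5].

**Table 1.** Ingredients of the three proofs.

| Ingredient | [1] | [5] | Section 3 |
|---|---|---|---|
| Inequalities relating $d_k$ to $F_k$ | 3 | 3 | 1 |
| Analysis of the rejected step $\alpha_k/\rho$ | yes | yes | no |
| Lipschitz condition | yes | no | no |
| Uniform bound on $F(z_k)$, followed by a summation | yes | yes | no |
| Lower bound on the length of $d_k$, used to force $\alpha_k\to0$ | yes | yes | no |
| Preliminary proof that the lower limit of the residuals is zero | yes | yes | no |
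| Subsequence extractions | 1 | 2 | 1 |
| Distance estimate of the type (6) | yes | yes | yes |

The main saving is in the second row. Any complete treatment must show that the line search ends, and Lemma 2 is just that statement. Applied at the limit pair $(\bar x,\bar d)$, it yields one trial step that passes the test along a whole tail of the subsequence. A second analysis of the line search is then unnecessary, and no new lemma takes its place.

The other saving comes from the order of the argument. We choose the cluster point first and assume only that this point is not a solution. The same subsequence then gives both the contradiction and the limit of the whole sequence.

Simplicity is a matter of judgment, and the detailed comparison covers the proofs in [1, 4–6]. We know of no simpler complete proof.

## 5. Conclusions

For a continuous monotone mapping on $\mathbb R^n$ with a zero in $\mathscr C$, every infinite sequence generated by the method of Liu, Jian, and Jiang converges to a solution. The proof rests on one estimate for the direction, the termination of the line search, and the classical distance estimate.

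Formula (3) enters only through Lemma 1. The same proof therefore covers any directions satisfying $\|d_k+F_k\|\le\theta\|F_k\|$ with a fixed $\theta<1$. Like [1, Theorem 1], the result gives no rate of convergence.

## References

[1] P. Liu, J. Jian, and X. Jiang, "A new conjugate gradient projection method for convex constrained nonlinear equations," *Complexity*, vol. 2020, Article ID 8323865, 2020.

[2] M. V. Solodov and B. F. Svaiter, "A globally convergent inexact Newton method for systems of monotone equations," in *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, pp. 355–369, Kluwer, 1998.

[3] C. Wang, Y. Wang, and C. Xu, "A projection method for a system of nonlinear monotone equations with convex constraints," *Mathematical Methods of Operations Research*, vol. 66, no. 1, pp. 33–46, 2007.

[4] H. Mohammad, "A diagonal PRP-type projection method for convex constrained nonlinear monotone equations," arXiv:1808.00704, 2018.

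[5] J. Jin, H. Wang, and K. Deng, "Anderson acceleration of derivative-free projection methods for constrained monotone nonlinear equations," arXiv:2403.14924, 2024.

[6] K. Hamiss, M. Alshahrani, and M. N. Syed, "Spectral conjugate gradient projection methods for large-scale monotone equations without Lipschitz continuity," arXiv:2605.15570, 2026.

[7] M. L. N. Gonçalves and T. C. Menezes, "A framework for convex-constrained monotone nonlinear equations and its special cases," preprint, Optimization Online, 2021.

[8] Y. Ou and L. Li, "A unified convergence analysis of the derivative-free projection-based method for constrained nonlinear monotone equations," *Numerical Algorithms*, vol. 93, 2023.

[9] E. Polak, *Computational Methods in Optimization: A Unified Approach*, Academic Press, New York, 1971.

[10] D. Sun, "A class of iterative methods for solving nonlinear projection equations," *Journal of Optimization Theory and Applications*, vol. 91, no. 1, pp. 123–140, 1996.

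[11] E. H. Zarantonello, "Projections on convex sets in Hilbert space and spectral theory," in *Contributions to Nonlinear Functional Analysis*, Academic Press, New York, 1971.
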